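# The Outlying Singular Values of Deep Residual Networks are Determined by a Linear Differential Equation in Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tarnowski et al. derived a universal one-parameter law for the singular value density of the input-output Jacobian of a residual network at initialization. A density does not control individual singular values, whereas dynamical isometry concerns all of them. We first prove the law, with an error bound at finite width $N$ and depth $L$, for every Lipschitz activation and for i.i.d. sub-Gaussian or orthogonally invariant weights. Our main result then locates and counts every singular value outside its support. It requires a centred residual branch, biases of positive variance, and a depth exceeding a fixed power of $\log N$. This covers every Lipschitz activation in two-matrix blocks, and the odd ones in one-matrix blocks with symmetric weights. The outliers are given by the zeros of an entire function, obtained by solving two linear differential equations in depth. They undergo a phase transition, and they can be arbitrarily large while the density is arbitrarily concentrated.

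## I. Introduction

Skip connections make very deep networks trainable [2]. One explanation is dynamical isometry [3, 4]: at initialization, all singular values of the input-output Jacobian $J$ stay near 1, whatever the depth. For residual networks (ResNets) with weight variance of order $1/(NL)$, Tarnowski et al. [1] computed the spectral density of $JJ^T$. They assumed freeness and let $N\to\infty$ and then $L\to\infty$. In the resulting law $\mu_c$, the activation enters through one number, the effective cumulant $c$.

A limiting density ignores any fixed number of singular values, so it determines neither $\|J\|$ nor the condition number. These quantities turn out to be sensitive to the dependence between a weight matrix and the activation derivatives computed from it. In this paper we show that this dependence is harmless for the density, and we compute its effect on individual singular values.

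### A. Related work

A calculation related to [1] appears in [5]. At fixed depth, free probability formulas for Jacobians were made rigorous by Pastur and Slavin [6], Yang [7], and Collins and Hayase [8]. Joint limits in width and depth are known for the forward pass of ResNets [9] and for their training dynamics [10].

The law $\mu_c$ was analysed by Biane [11] and Zhong [12]. Up to dilation, it describes Brownian motion on the general linear group [13], and the non-square Gaussian products of Li, de Dios Pont, Nica and Roy [14]. The closest results on extreme singular values are the strong convergence theorems of Banna, Capitaine and Cébron [15] for that Brownian motion, and of Wei and Yin [16] for Hermitian matrix diffusions. In those models the noise is Gaussian, is not coupled to a propagating signal, and creates no outliers. We know of no earlier formula for the outliers of a nonlinear ResNet Jacobian in the deep limit.

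We use several known ideas. Following a resolvent along characteristics is standard for Dyson Brownian motion [17]; see [14] for the multiplicative case. Excluding outliers through expected traces of smooth test functions goes back to Haagerup and Thorbjørnsen [18]. Counting eigenvalues by explosions of a Riccati equation is classical, and was used for random matrices in [19]. The transition we find is of the type discovered by Baik, Ben Arous and Péché [20]. Random sign flips were introduced into ResNets, in a somewhat different form, in [21].

### B. Our results

Theorem 1 proves the formula of [1] without a freeness assumption, for weights that need not be invariant. The error is $O(L^{-1/2}+N^{-1/2})$ for centred networks, with an extra $\sqrt L/N$ otherwise.

Theorem 2 is the main result. For centred networks it gives the number and limits of all outliers, and the overlaps of their singular vectors with the output. It therefore gives the limiting condition number, and a necessary and sufficient criterion for the absence of outliers. The answer is the same for all weight ensembles considered, but it is not a function of $c$ alone (Corollary 3). The hypothesis on the depth is sharp up to the power of the logarithm (Proposition 8).

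### C. Structure of the paper

Section II defines the model and recalls the law $\mu_c$. Section III states and proves the theorems. Section IV concerns the order of limits, and Section V concludes. The appendices contain the moment computations and the results for particular activations.

## II. The model

For a deterministic input $x^0\in\mathbb R^N$, $N\ge2$, and $l=1,\dots,L$, let

$$x^l=x^{l-1}+V^l\phi(h^l),\qquad h^l=W^lx^{l-1}+b^l,\qquad W^l=\frac{\sigma}{\sqrt{NL}}\,\xi^l. \tag{1}$$

The activation $\phi$ is Lipschitz and non-constant. We fix a bounded Borel version $\phi'$ of its derivative, even if $\phi$ is odd. The biases have i.i.d. $\mathcal N(0,\sigma_b^2)$ entries, and all the $V^l,\xi^l,b^l$ are independent. Write $\operatorname{tr}=N^{-1}\operatorname{Tr}$. The matrices $\xi^l$ come from one of two ensembles:

- **(I)** i.i.d. entries with a fixed sub-Gaussian law of mean 0 and variance 1;
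- **(II)** $\sqrt N\,OSO'$, with $O,O'$ independent Haar orthogonal matrices and $S$ deterministic, $\operatorname{tr}S^TS=1$, $\|S\|\le C$.

We allow three kinds of block:

- **(a)** $V^l=I$, which is the model of [1];
- **(b)** $V^l$ is diagonal, with independent uniform signs;
- **(c)** $\sqrt N\,V^l$ is drawn from (I) or (II), which is the two-matrix block.

We call the network *centred* in cases (b) and (c). We also call it centred in case (a) if $\phi$ is odd and $\xi^l$ is of type (II) or has symmetric entries. This last situation reduces to (b), because multiplying each row of $(W^l,b^l)$ by an independent sign preserves its law. Put

$$\delta=L^{-1/2}+N^{-1/2}\quad\text{(centred)},\qquad \delta=L^{-1/2}+N^{-1/2}+\sqrt L/N\quad\text{(otherwise)}.$$

The expectation over layer $l$, given the earlier layers, is $\mathbb E_l$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. Constants $C$ may depend on the fixed parameters of the model, but not on $N$ or $L$. Exponents $A$ are absolute. Both may change from line to line.

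### A. The input-output Jacobian and its limiting law

The Jacobian is $J=J_L$, where

$$J_0=I,\qquad J_l=(I+X_l)J_{l-1},\qquad X_l=V^lD^lW^l,\qquad D^l=\operatorname{diag}\phi'(h^l).$$

We study $M_l=J_lJ_l^T$ through

$$T=T(z;M)=M(z-M)^{-1},\qquad U=I+T.$$

Thus $\operatorname{tr}T=zG(z)-1$, where $G$ is the Green's function, and $z\partial_zT=-TU$. For $0<\eta\le1$ and $|\arg z|\ge\eta$ we have $\|T\|,\|U\|\le C/\eta$, however large $M\ge0$ is.

Let

$$Z_c(\tau)=\Big(1+\frac1\tau\Big)e^{c(1+2\tau)},\qquad I_c=(-1-\tau_*,-1)\cup(0,\tau_*), \tag{2}$$

where $\tau_*=\tau_*(c)>0$ solves $2c\tau_*(1+\tau_*)=1$. We use the following known fact ([11, §4.2], [12, Proposition 4.13]; see also [14]). For $c>0$ there is a probability measure $\mu_c$ with support

$$[z_-,z_+]=[Z_c(-1-\tau_*),Z_c(\tau_*)],$$

whose transform $\tau_c(z)=\int\frac{\lambda}{z-\lambda}\,d\mu_c(\lambda)$ satisfies $Z_c(\tau_c(z))=z$. This is the equation $G=(zG-1)e^{c(1-2zG)}$ of [1]. We let $\mu_0$ be the unit mass at 1, and $\tau_*(0)=\infty$.

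The map $Z_c$ is a diffeomorphism from $I_c$ onto $(0,\infty)\setminus[z_-,z_+]$, with inverse $\tau_c$. Also $I_c\subset I_s$ for $s\le c$. If $\operatorname{Im}z>0$ and $\tau=\tau_c(z)$, then

$$\arg z\le\arg Z_s(\tau)=\arg(1+1/\tau)+2s\operatorname{Im}\tau<\pi,\qquad \tau_s(Z_s(\tau))=\tau\qquad(0\le s\le c). \tag{3}$$

Indeed, $\operatorname{Im}\tau<0$. The continuous function $\arg(1+1/\tau)+2c\operatorname{Im}\tau-\arg z$ takes values in $2\pi\mathbb Z$ and tends to 0 as $z\to i\infty$, which gives the first statement. The second holds for large $z$ by local inversion, and hence everywhere by analyticity.

Since $|z\partial_z\tau_s|\le C\eta^{-2}$ and $|\tau|\le C/\eta$, formula (3) also gives

$$|\tau_c(z)-\tau_s(z)|\le C\eta^{-3}|c-s|\qquad(|\arg z|\ge\eta). \tag{4}$$

## III. Spectral properties of the Jacobian

**Theorem 1 (the density).** *Let $\hat c=\frac{\sigma^2}{L}\sum_l\operatorname{tr}(D^l)^2$. For every network (1), every input, every $p\ge2$, and $\eta\le\arg z<\pi$ with $0<\eta\le1$,*

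$$\big\|\operatorname{tr}T(z;JJ^T)-\tau_{\hat c}(z)\big\|_p\le C(p/\eta)^A\,\delta.$$

In particular, the weak distance between the empirical spectral law and $\mu_{\hat c}$ tends to 0 in probability whenever $\delta\to0$. The proof does not use how $x^l$ evolves. It therefore also covers the skip strength $a$ of [1], with $a^{-L}J$ and $\hat c/a^2$ in place of $J$ and $\hat c$.

To describe the outliers, put $y_l=\sigma x^l/\sqrt{NL}$. Assume that for some fixed $s_0\ge0$,

$$|y_0|^2=s_0+O(\delta),\qquad \max_i|(y_0)_i|=O(\delta). \tag{5}$$

Inputs with $|x^0|^2=O(N)$, as in [1], satisfy this with $s_0=0$. Positive $s_0$ corresponds to the common parametrization by $x/\sqrt L$, in which the branch carries a factor $L^{-1/2}$ and the input has entries of order one.

For a standard Gaussian $\zeta$, define

$$\alpha(q)=\sigma^2\,\mathbb E\,\phi(\sqrt q\,\zeta)^2,\qquad \gamma(q)=\sigma^2\,\mathbb E\,\phi'(\sqrt q\,\zeta)^2.$$

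On $0\le t\le1$ solve $\dot q=\alpha(q)$ and $\dot c=\gamma(q)$, with $q(0)=\sigma_b^2+s_0$ and $c(0)=0$. Then solve

$$\begin{aligned}\dot P&=\big[2(1+\tau)\alpha'-\gamma\big]P+\tau\big[\alpha+\gamma\,(q-\sigma_b^2)\big]Q,& P_0&=\tau s_0,\\ \dot Q&=-2(1+\tau)\gamma'P,& Q_0&=1,\end{aligned} \tag{6}$$

where $\alpha,\gamma$ and their derivatives $\alpha',\gamma'$ are evaluated at $q(t)$. The solutions $P_t(\tau),Q_t(\tau)$ are entire in $\tau$ and never vanish together. Moreover $Q_t(0)=Q_t(-1)=1$.

**Theorem 2 (the outliers).** *There is an absolute constant $A_0$ with the following property. Consider a centred network with $\sigma_b>0$ and an input satisfying (5). Let $N\to\infty$ with $L\ge(\log N)^{A_0}$. Put $c=c(1)$, and let $\mathcal Z$ be the finite set of zeros of $Q_1$ in $I_c$.*

*For every sufficiently small $\varepsilon>0$, with probability tending to 1:*

1. *for each $\tau\in\mathcal Z$, exactly one eigenvalue of $JJ^T$ lies within $\varepsilon$ of $Z_c(\tau)$;*
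2. *all the other eigenvalues lie in $(z_--\varepsilon,z_++\varepsilon)$.*

*The largest and smallest eigenvalues converge in probability to the largest and smallest points of $Z_c(\mathcal Z)\cup\{z_-,z_+\}$. The unit eigenvector $\psi$ associated with $\tau\in\mathcal Z$ satisfies, in probability,*

$$\frac{(\psi\cdot x^L)^2}{|x^L|^2}\longrightarrow\frac{1}{q(1)-\sigma_b^2}\Big(2c-\frac1{\tau(1+\tau)}\Big)\frac{P_1(\tau)}{\partial_\tau Q_1(\tau)}>0.$$

No upper bound on $L$ is required. The following consequences are proved in Appendix C.

**Corollary 3.** *In the setting of Theorem 2:*

1. *If $\gamma'\le0$ on $[q(0),q(1)]$, there are no outliers.*
2. *Fix $\phi,\sigma_b,s_0$, and let $\vartheta=s_0\gamma'(q(0))/\gamma(q(0))$. For all sufficiently small $\sigma$, there are no outliers if $\vartheta<1$, and there is exactly one on each side of the support if $\vartheta>1$.*
3. *For any $c_0,R>0$, there is an odd Lipschitz $\phi$ for which the Gaussian network (a), with $\sigma=\sigma_b=1$ and $s_0=0$, has $c<c_0$ and $\lim\|J\|>R$.*

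### A. Spectral analysis of the bulk

The following estimates take the place of freeness. They are proved in Appendix A.

**Lemma 4.** *Let $X=X_l$ and $\gamma_l=\sigma^2\mathbb E_l\operatorname{tr}(D^l)^2$. Condition on the earlier layers, and let $B,B'$ be complex matrices of norm at most 1. For $p\ge2$,*

$$\big\|\,\|X\|\,\big\|_p\le\frac{C(1+p/N)}{\sqrt L},\qquad \|\operatorname{tr}B(X-\mathbb E_lX)\|_p\le\frac{Cp}{\sqrt{NL}},$$

$$|\mathbb E_l\operatorname{tr}BX|+|\mathbb E_l\operatorname{tr}XBXB'|+\Big|\mathbb E_l\operatorname{tr}XBX^TB'-\frac{\gamma_l}L\operatorname{tr}B\operatorname{tr}B'\Big|\le\frac{C\delta}L.$$

Let $Y=I+X$ and $H=Y^TY-I$. For small $X$ we have $T(z;YMY^T)=YT(I-HT)^{-1}Y^T$. Hence, for $|\arg z|\ge\eta$,

$$\begin{aligned}T(z;YMY^T)={}&T+UXT+TX^TU+UXTX^TU+TX^TUXT\\&+UXTXT+TX^TTX^TU+O(\eta^{-4}\|X\|^3).\end{aligned} \tag{7}$$

For $\|X\|\le\eta/C$ this is the Neumann series. For larger $X$, every displayed term is already $O(\eta^{-4}\|X\|^3)$. So (7) holds for all $X$.

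**Proof of Theorem 1.** *Step 1: one characteristic.* Fix $w_0$ with $\eta\le\operatorname{Im}w_0\le\pi$, and set

$$\tau=\frac1{e^{w_0}-1},\qquad c_l=\frac1L\sum_{k\le l}\gamma_k,\qquad w_l=w_0+c_l(1+2\tau).$$

The point $w_l$ is known before layer $l$ is drawn, and $\theta_l=\operatorname{Im}w_l$ is non-increasing. We consider only those $l$ with $\theta_l\ge\eta$. Let $\Lambda_l=\operatorname{tr}T(e^{w_l};M_l)-\tau$, so that $\Lambda_0=0$.

Apply (7), Lemma 4, and Taylor's formula in $w$. With $T=T(e^{w_{l-1}};M_{l-1})$,

$$\Lambda_l-\Lambda_{l-1}=\frac{\gamma_l}L\Big[\operatorname{tr}T\operatorname{tr}U^2+\operatorname{tr}U\operatorname{tr}T^2-(1+2\tau)\operatorname{tr}TU\Big]+m_l+e_l.$$

Here $m_l$ is the martingale difference formed by centring the linear and quadratic terms of (7). We have

$$\|m_l\|_p\le C(p/\eta)^A\delta/\sqrt L,\qquad \|e_l\|_p\le C(p/\eta)^A\delta/L,$$

where both are set to zero once $\theta_l<\eta$. By Burkholder's inequality, $\Xi=\max_l|\sum_{k\le l}(m_k+e_k)|$ satisfies $\|\Xi\|_p\le C(p/\eta)^A\delta$.

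Since $U^2=TU+U$ and $T^2=TU-T$, the square bracket equals $2\Lambda_{l-1}\operatorname{tr}TU$. The spectral theorem gives $|\operatorname{tr}TU|\le|\operatorname{Im}\operatorname{tr}T|/\sin\theta_{l-1}$ if $\theta_{l-1}\le\pi/2$, and $|\operatorname{tr}TU|\le1$ otherwise. As $\theta_{l-1}-\theta_l=2\gamma_l|\operatorname{Im}\tau|/L$, it follows that

$$\frac{2\gamma_l}L|\operatorname{tr}TU|\le2\,\frac{\theta_{l-1}-\theta_l}{\theta_{l-1}}+\frac CL\Big(1+\frac{|\Lambda_{l-1}|}\eta\Big).$$

The first terms on the right sum to at most $2\log(\pi/\eta)$. Gronwall's inequality therefore gives $|\Lambda_l|\le C\eta^{-2}\Xi$, as long as the earlier $|\Lambda_k|$ are at most $\eta$. If $C\eta^{-2}\Xi\le\eta$, this bound holds throughout by induction. Otherwise, the trivial bound gives $|\Lambda_l|\le C/\eta\le C\eta^{-4}\Xi$.

Let $S_\eta=\{\eta\le\operatorname{Im}w\le2\pi-\eta\}$. Using complex conjugation for the upper half of this strip, we have shown

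$$\big\|\Lambda_L(w_0)\,\mathbf 1\{w_L\in S_\eta\}\big\|_p\le C(p/\eta)^A\delta\qquad(w_0\in S_\eta). \tag{8}$$

*Step 2: a prescribed endpoint.* Let $w=\log z$. By (3), the random point $w_0^*=w-c_L(1+2\tau_{c_L}(z))$ lies in $S_\eta$. It has $\tau=\tau_{c_L}(z)$, $w_L=w$, and $|w_0^*-w|\le C/\eta$.

The map $w_0\mapsto w_L$ has derivative $O(\eta^{-2})$ on $S_{\eta/2}$. So on the disc of radius $\eta^3/C$ about $w_0^*$, both $w_0$ and $w_L$ lie in $S_{\eta/2}$, and $\Lambda_L$ is analytic. By the mean value property,

$$|\Lambda_L(w_0^*)|\le C\eta^{-6}\int_{w_0\in S_{\eta/2},\ |w_0-w|\le C/\eta}|\Lambda_L(w_0)|\,\mathbf 1\{w_L\in S_{\eta/2}\}\,d^2w_0.$$

The domain of integration is deterministic. Minkowski's inequality and (8) prove the theorem with $c_L$ in place of $\hat c$. Finally, $\hat c-c_L$ is a sum of $L$ martingale differences bounded by $C/L$, and (4) completes the proof. ∎

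The same proof compares $\operatorname{tr}T(z;M_l)$ with $\tau_{c_l}(z)$, uniformly in $l$.

### B. Signal propagation

For the rest of Section III we work under the assumptions of Theorem 2. Put $\mathcal L=\log N$. We write $R\prec r$ if

$$\|R\|_{k\mathcal L}\le C_k\mathcal L^Ar\quad\text{for every fixed }k\ge1.$$

Such bounds can be added and multiplied, and they pass through Burkholder's inequality. Only finitely many exponents $A$ occur, and we choose $A_0$ so that $\mathcal L^A\delta\to0$ for all of them. If $R\prec r$ and $0\le n\le N$ is random, Hölder's inequality with exponent $\mathcal L$ gives

$$\mathbb E\,|R|\,n\le C\mathcal L^Ar\,(1+\mathbb En). \tag{9}$$

Let $\Delta=y_l-y_{l-1}$ and $X=X_l$. Both have conditional mean zero. Averaging over $V^l$ gives

$$\mathbb E_l\Delta_i\Delta_k=\frac{\delta_{ik}a_l}{NL},\qquad \mathbb E_l\Delta_iX_{kj}=\frac{\delta_{ik}(r_l)_j}{NL},\qquad \mathbb E_lX_{ij}X_{km}=\frac{\delta_{ik}(\Sigma_l)_{jm}}{NL}. \tag{10}$$

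Here, with $\xi_1$ the first row of $\xi^l$ and $h_1=\xi_1\cdot y_{l-1}+b^l_1$,

$$a_l=\sigma^2\mathbb E_l\,\phi(h_1)^2,\qquad r_l=\sigma^2\mathbb E_l\,\phi(h_1)\phi'(h_1)\xi_1,\qquad \Sigma_l=\sigma^2\mathbb E_l\,\phi'(h_1)^2\xi_1\xi_1^T.$$

**Lemma 5.** *We have $\max_l\big|\sigma_b^2+|y_l|^2-q(l/L)\big|\prec\delta$. Uniformly in $l$, with $y=y_{l-1}$ and coefficients evaluated at $q(l/L)$,*

$$|a_l-\alpha|+|\gamma_l-\gamma|+|r_l-\alpha'y|+\|\Sigma_l-\gamma I-2\gamma'yy^T\|\prec\delta.$$

*Also $|\Delta|\prec L^{-1/2}$. For unit vectors $u,v$ determined by the earlier layers, $|u\cdot\Delta|+|u^TXv|\prec(NL)^{-1/2}$.*

The proof is in Appendix B. Combining the lemma with Theorem 1 and (4), we obtain

$$\operatorname{tr}T(z;M_l)-\tau_{c(l/L)}(z)\prec\eta^{-A}\delta\qquad(|\arg z|\ge\eta). \tag{11}$$

The term $2\gamma'yy^T$ is the source of the outliers. Its direction moves with the signal and is correlated with the Jacobian. We therefore follow the spectral measure $\nu^N_l$ of $M_l$ in the direction $y_l$, defined by $\int f\,d\nu^N_l=y_l^Tf(M_l)y_l$.

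**Lemma 6.** *For each $t\in[0,1]$, the measure $\nu^N_{\lfloor tL\rfloor}$ converges weakly on $[0,\infty]$, in probability, to a deterministic measure $\nu_t$. The zeros of $Q_t$ in $I_{c(t)}$ are simple. On $(0,\infty)\setminus\operatorname{supp}\mu_{c(t)}$, the measure $\nu_t$ consists of one atom at $Z_{c(t)}(\tau)$ for each such zero $\tau$, of mass*

$$\frac{Z_{c(t)}'(\tau)}{Z_{c(t)}(\tau)}\,\frac{P_t(\tau)}{\partial_\tau Q_t(\tau)}>0. \tag{12}$$

**Proof.** Fix $z$ with $\operatorname{Im}z>0$, and let $\tau=\tau_{c(t)}(z)$. For $l\le tL$ put

$$T_l=T(Z_{c(l/L)}(\tau);M_l),\qquad \rho_l=y_l^TT_ly_l.$$

By (3) and (11), $\|T_l\|\le C$ and $\operatorname{tr}T_l-\tau\prec\delta$. In this proof, constants may depend on $z$.

Dropping the index $l$, formula (10) gives for any fixed matrix $B$

$$\mathbb E_lXBX^T=\frac{\operatorname{tr}(B\Sigma)}LI,\qquad \mathbb E_lX^TBX=\frac{\operatorname{tr}B}L\Sigma,\qquad \mathbb E_lXBX=\frac{B^T\Sigma}{NL}, \tag{13}$$

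$$\mathbb E_l\Delta^TB\Delta=\frac{a\operatorname{tr}B}L,\qquad \mathbb E_l\Delta^TBX=\frac{\operatorname{tr}B}Lr^T,\qquad \mathbb E_l\Delta^TBX^T=\frac{(Br)^T}{NL}.$$

Expand $\rho_l-\rho_{l-1}$ by (7), writing $T=T_{l-1}$ and $y=y_{l-1}$. The linear terms $2y^TUXTy+2\Delta^TTy$ are martingale differences $\prec(NL)^{-1/2}$. The centred quadratic terms are martingale differences $\prec L^{-1}$. The remainder is $\prec L^{-3/2}$.

What is left is the conditional mean of the quadratic terms, together with the shift of the spectral parameter. Up to an error $\prec(NL)^{-1}$, it equals $L^{-1}$ times

$$y^T\big[\operatorname{tr}(T\Sigma)U^2+\operatorname{tr}(U)\,T\Sigma T-\gamma(1+2\tau)TU\big]y+2\operatorname{tr}(U)\,r^TTy+a\operatorname{tr}T.$$

Insert Lemma 5, replace $\operatorname{tr}T$ by $\tau$, and use the identity

$$\tau U^2+(1+\tau)T^2-(1+2\tau)TU=\tau I-T.$$

We find that $\rho_l$ satisfies the summed Euler scheme of

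$$\dot\rho=2(1+\tau)\gamma'\rho^2+\big[2(1+\tau)\alpha'-\gamma\big]\rho+\tau\big[\alpha+\gamma\,(q-\sigma_b^2)\big],\qquad\rho(0)=\tau s_0, \tag{14}$$

with an error whose maximum over $l$ is $\prec\delta$.

There is a constant $C_1$ such that $\max_l|\rho_l|\le C_1$ with probability tending to 1. By Gronwall's inequality, $\rho_l-\rho(l/L)\to0$ uniformly in probability, up to the first time at which $|\rho|=C_1+1$. That time therefore does not occur in $[0,t]$. System (6) is the linearization of (14) by $\rho=P/Q$. Hence $Q_t(\tau)\ne0$ and, in probability,

$$\int\frac{\lambda}{z-\lambda}\,d\nu^N_{\lfloor tL\rfloor}(\lambda)\longrightarrow\frac{P_t}{Q_t}\big(\tau_{c(t)}(z)\big).$$

The total masses converge by Lemma 5. These integrands, their conjugates and the constants span a dense subspace of $C[0,\infty]$, which proves convergence to a measure $\nu_t$.

The limiting transform extends meromorphically across $(0,\infty)\setminus\operatorname{supp}\mu_{c(t)}$ and is real there. By Stieltjes inversion, on this set $\nu_t$ consists of atoms at the poles. Every zero of $Q_t$ in $I_{c(t)}$ gives a pole, since $P_t$ does not vanish with it. The transform of a finite measure is locally $O(1/|\operatorname{Im}z|)$, so the poles are simple. Taking residues gives (12). ∎

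### C. Counting the outliers

Lemma 6 shows that the predicted outliers exist. It remains to prove that there are no others, including those whose eigenvectors are orthogonal to the signal.

Let $c=c(1)$ and $\tau_*=\tau_*(c)$. Call $F\in C_c^\infty(-1-\tau_*,\tau_*)$ *admissible* if it is constant on a neighbourhood of $[-1,0]$. For $\lambda\ge0$ define

$$f_t(\lambda)=\begin{cases}F(\tau_{c(t)}(\lambda)),&\lambda\notin\operatorname{supp}\mu_{c(t)},\\0,&\text{otherwise},\end{cases}\qquad g_t(\lambda)=\lambda f_t'(\lambda).$$

These functions are smooth, and $g_t$ is supported in the compact set $Z_{c(t)}(\operatorname{supp}F')$. Differentiating $f_t(Z_{c(t)}(\tau))=F(\tau)$ gives

$$\partial_tf_t=-\gamma\,(1+2\tau_{c(t)})\,g_t. \tag{15}$$

The point of the next lemma is that its error is proportional to the number of outliers, rather than to $N$.

**Lemma 7.** *Let $F$ be admissible, with $\sup|F^{(k)}|\le C_k\mathcal L^k$ for all $k$. Let $K$ contain the $(C\mathcal L)^{-1}$-neighbourhood of $\operatorname{supp}F'$ and lie in a fixed compact subset of $I_c$. Let $n_l$ be the number of eigenvalues of $M_l$ in $Z_{c(l/L)}(K)$. Then, uniformly in $l$,*

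$$\mathbb E\operatorname{Tr}f_{l/L}(M_l)=\frac1L\sum_{k=1}^l2\gamma'(q(k/L))\,\mathbb E\!\int(1+\tau_{c(k/L)})\,g_{k/L}\,d\nu^N_{k-1}+O\Big(\mathcal L^A\delta\big(1+\max_k\mathbb En_k\big)\Big). \tag{16}$$

**Proof.** Since $f_0(M_0)=0$, it suffices to compute the increment at one layer. Write $t=l/L$, $M=M_{l-1}$, $n=n_{l-1}$, $f=f_t$, $g=g_t$ and $\tau(z)=\tau_{c(t)}(z)$. On compact subsets of $I_c$, the maps $Z_{c(t)}$ and their inverses have derivatives bounded uniformly in $t$. So (15) gives

$$\operatorname{Tr}f_t(M)-\operatorname{Tr}f_{t-1/L}(M)=-\frac\gamma L\operatorname{Tr}\big[((1+2\tau)g)(M)\big]+O(\mathcal L^An/L^2). \tag{17}$$

*Step 1: localization.* Let $\mathcal O$ be the image under $Z_{c(t)}$ of the open $(2C\mathcal L)^{-1}$-neighbourhood of $\operatorname{supp}F'$, and let $\Omega=\{\operatorname{Re}z\in\mathcal O\}$. For a large absolute integer $k_0$, put

$$\tilde g(u+iv)=\chi(v)\sum_{k\le k_0}\frac{g^{(k)}(u)(iv)^k}{k!},\qquad d\varpi=-\frac{\bar\partial\tilde g}{\pi z}\,d^2z,$$

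where $\chi$ is a fixed cutoff equal to 1 near 0. Then $\tilde g$ has compact support in $\Omega$, and $\int|\operatorname{Im}z|^{-k_0}|d\varpi|\le C\mathcal L^A$. For every $h$ analytic on $\Omega$, the Cauchy–Pompeiu (Helffer–Sjöstrand) formula gives

$$\int h\,d\varpi=0,\qquad \int h(z)\,T(z;M)\,d\varpi=(hg)(M). \tag{18}$$

Let $\Pi$ be the spectral projection of $M$ onto $\mathcal O$. Then $T(I-\Pi)$ is analytic on $\Omega$. In an integrand polynomial in $T$, substitute $T=T\Pi+T(I-\Pi)$. By (18), only terms containing a factor $T\Pi$ contribute. This factor has rank at most $n$, and both parts of $T$ have norm at most $C/|\operatorname{Im}z|$. We call this argument localization.

*Step 2: Taylor expansion.* For $0\le s\le1$ let $M(s)=(I+sX)M(I+sX)^T$ and $X(s)=X(I+sX)^{-1}$. Then

$$\partial_s\operatorname{Tr}f(M(s))=2\operatorname{Tr}X(s)g(M(s)),\qquad \partial_sX(s)=-X(s)^2,\qquad \partial_sT=UX(s)T+TX(s)^TU,$$

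with $T,U$ evaluated at $M(s)$.

Suppose that $\|X\|\le\mathcal L^{-2}$. Each ordered eigenvalue of $M(s)$ differs from that of $M$ by a factor $1+O(\mathcal L^{-2})$. So $M(s)$ has at most $n$ eigenvalues in $\mathcal O$. Localization, applied to $M(s)$, bounds the third derivative of $\operatorname{Tr}f(M(s))$ by $C\mathcal L^An\|X\|^3$.

By Lemma 4 with $p=N$, the event $\|X\|>\mathcal L^{-2}$ has conditional probability at most $L^{-N/4}$. On it, the increment and its quadratic Taylor polynomial are at most $CN\mathcal L^A(1+\|X\|)^2$. This event therefore contributes $O(L^{-2})$.

The first derivative at $s=0$ has conditional mean zero. Half the second derivative is $\int\operatorname{Tr}(XTXT+XTX^TU)\,d\varpi$. By (13),

$$L\,\big(\mathbb E_l\operatorname{Tr}f(M_l)-\operatorname{Tr}f(M)\big)=\int\big[\operatorname{Tr}(\Sigma T)\operatorname{tr}U+\operatorname{tr}(\Sigma T^2)\big]d\varpi+O\big(\mathcal L^A\delta(1+n)\big). \tag{19}$$

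*Step 3: evaluation.* By localization, the term $\operatorname{tr}(\Sigma T^2)$ contributes $O(\mathcal L^A\|\Sigma\|n/N)$. Write $\Sigma=\gamma I+2\gamma'yy^T+\Sigma^\circ$, where $\|\Sigma^\circ\|\prec\delta$. Again by localization, the contribution of $\Sigma^\circ$ to the first term is $O(\mathcal L^A\|\Sigma^\circ\|n)$.

Put $\Lambda(z)=\operatorname{tr}T-\tau(z)$. By (4), (11) and Minkowski's inequality,

$$\epsilon:=\int|\Lambda|\,|\operatorname{Im}z|^{-1}\,|d\varpi|\prec\delta.$$

By (18), the rank-one part of $\Sigma$ contributes

$$2\gamma'\int y^TTy\,(1+\tau+\Lambda)\,d\varpi=2\gamma'\int(1+\tau)g\,d\nu^N_{l-1}+O(|y|^2\epsilon).$$

The scalar part contributes

$$\gamma N\int(\tau+\Lambda)(1+\tau+\Lambda)\,d\varpi=\gamma\operatorname{Tr}\big[((1+2\tau)g)(M)\big]+\gamma N\int\Lambda^2\,d\varpi.$$

The first term on the right cancels the main term of (17). For the second, note that $\Lambda-\operatorname{tr}T\Pi$ is analytic on $\Omega$. Therefore

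$$N\int\Lambda^2\,d\varpi=\int\operatorname{Tr}(T\Pi)\,(2\Lambda-\operatorname{tr}T\Pi)\,d\varpi=O\big(n\,(\epsilon+\mathcal L^An/N)\big).$$

Finally, $n/N\prec\delta$. To see this, choose a nonnegative smooth bump $\chi_1$ with uniformly bounded derivatives, equal to 1 on $Z_{c(t-1/L)}(K)$ and compactly supported in $(0,\infty)\setminus\operatorname{supp}\mu_{c(t)}$. Let $\varpi_1$ be the measure built from $\chi_1$ as above. Then $n/N\le\operatorname{tr}\chi_1(M)=\int\Lambda\,d\varpi_1\prec\delta$.

Every error in (19) is thus bounded by $R(1+n)$ with $R\prec\delta$. Take expectations using (9), divide by $L$, and sum over the layers. ∎

**Proof of Theorem 2.** *Step 1: a bound on the number of outliers.* Fix $0<\beta<\beta'<\tau_*$ and let $m=\lceil2\mathcal L\rceil$. Let $\beta=\beta_0<\dots<\beta_m=\beta'$ be equally spaced. Consider the eigenvalues $\lambda\notin\operatorname{supp}\mu_{c(l/L)}$ of $M_l$ with $\tau_{c(l/L)}(\lambda)\in[-1-\beta_j,\beta_j]$. Let $\mathcal N_j$ be the maximum over $l$ of their expected number.

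Apply Lemma 7 to a function $0\le F_j\le1$ that equals 1 on this interval and is supported within distance $(\beta_{j+1}-\beta_j)/2$ of it. The main term in (16) is $O(\mathcal L)$, because $\mathbb E|y_l|^2\le C$. For large $N$ we get

$$\mathcal N_j\le C\mathcal L+\tfrac12\mathcal N_{j+1}.$$

Since $\mathcal N_m\le N\le2^m$, iteration gives $\mathcal N_0\le C\mathcal L$.

*Step 2: the exact count.* Let $F$ be admissible and independent of $N$. By Step 1, with $\beta$ close enough to $\tau_*$, the error in (16) tends to zero. The integrals in its main term are bounded by $C|y_{k-1}|^2$, which is bounded in $L^2$. Lemma 6 and dominated convergence give

$$\lim\mathbb E\operatorname{Tr}f_1(JJ^T)=\int_0^1\sum_{\tau\in I_c:\,Q_t(\tau)=0}F'(\tau)\,\frac{2(1+\tau)\gamma'P_t(\tau)}{\partial_\tau Q_t(\tau)}\,dt.$$

Here we used (12) and $g_t(Z_{c(t)}(\tau))=F'(\tau)Z_{c(t)}(\tau)/Z'_{c(t)}(\tau)$.

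By (6), the fraction equals $-\partial_tQ_t/\partial_\tau Q_t$, which is the velocity of the simple zero $\tau$. No zero enters or leaves $I_c$ through $0$ or $-1$, where $Q_t=1$. Near the other two endpoints, $F$ vanishes. The integrand is therefore the derivative in $t$ of $\sum_{\tau\in I_c:\,Q_t(\tau)=0}F(\tau)$. Since $Q_0$ has no zeros,

$$\lim\mathbb E\operatorname{Tr}f_1(JJ^T)=\sum_{\tau\in\mathcal Z}F(\tau). \tag{20}$$

*Step 3: conclusion.* Choose an admissible $F\ge0$ that vanishes on $\mathcal Z$, with $f_1=1$ at all $\lambda\ge0$ at distance at least $\varepsilon$ from $[z_-,z_+]\cup Z_c(\mathcal Z)$. By (20) and Markov's inequality, with probability tending to 1 there are no such eigenvalues.

Next take a bump equal to 1 near a single $\tau\in\mathcal Z$. By (20), the expected number of eigenvalues within $\varepsilon$ of $Z_c(\tau)$ is at most $1+o(1)$. With probability tending to 1 this number is at least one, because $\nu_1$ has an atom there. Hence it equals one with probability tending to 1.

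The overlap formula now follows from (12) and $|y_L|^2\to q(1)-\sigma_b^2$. By (11), the empirical spectral law tends to $\mu_c$, so there are eigenvalues near both $z_-$ and $z_+$. This gives the limits of the extreme eigenvalues. ∎

## IV. Comment on the order of limits

For centred networks, Theorem 1 shows that the density does not depend on how $N$ and $L$ tend to infinity. The norm does.

Take the Gaussian network (a) with hard tanh activation, $\sigma=1$ and $|x^0|^2=O(N)$. Then $\gamma'\le0$ and $c\le\mathbb P(\sigma_b|\zeta|<1)$. Fix $\sigma_b$ so large that $z_+<2$. Corollary 3 gives $\|J\|^2\to z_+<2$ when $L\ge(\log N)^{A_0}$.

**Proposition 8.** *For this network there is $\varepsilon_0>0$ such that, if $N\to\infty$ with $L\le\varepsilon_0\log N$, then $\|J\|^2\ge2-o(1)$ with probability tending to 1.*

**Proof.** All the statements below hold with probability tending to 1. We have $\|\xi^l\|\le3\sqrt N$ for all $l$, so $\|J_l\|\le e^{3\sqrt L}=N^{o(1)}$. Each row of $\xi^l$ is independent of $M_{l-1}$. Concentration of Gaussian linear and quadratic forms gives, for all $i$ and $l$,

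$$(M_l)_{ii}=(M_{l-1})_{ii}+L^{-1}(D^l_{ii})^2\operatorname{tr}M_{l-1}+O(N^{-1/3}).$$

In particular $\operatorname{tr}M_l\ge1-o(1)$ uniformly in $l$. A neuron with $D^l_{ii}=1$ in every layer therefore has $(M_L)_{ii}\ge2-o(1)$.

By (21) below, $\max_l|y_l|\le C$. Given the past, the events $|h_i^l|<1$ are then independent, with probability at least some constant $\pi_0>0$. By Chernoff's bound, a fraction at least $\pi_0/2$ of the neurons unsaturated so far stays unsaturated at each layer, as long as at least $\sqrt N$ of them remain. Choose $\varepsilon_0$ so that $(\pi_0/2)^L\ge N^{-1/2}$. Then the required neuron exists. ∎

## V. Synopsis and discussion

The density found in [1] holds at finite width and depth, up to an explicit error, and beyond invariant weights. For deep centred networks, system (6) determines the rest of the spectrum. With the input normalization of [1], every Lipschitz activation in such a network has no outliers once $\sigma$ is small. How small $\sigma$ must be cannot be read off from $c$. Two networks with the same effective cumulant need not have comparable condition numbers, and the zeros of $Q_1$ supply the missing information.

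Theorem 2 does not cover $\sigma_b=0$. Nor does it cover one-matrix blocks that are not centred, where $X_l$ can have a mean of size $L^{-1/2}$. For these networks we prove only Theorem 1. We have not optimized $A_0$, and we do not study the fluctuations of the outliers.

## Appendix A. Moments of a single layer

We prove Lemma 4, using standard sub-Gaussian estimates [22]. In both ensembles, $\|\xi\|/\sqrt N$ has $L^p$ norm at most $C(1+\sqrt{p/N})$. This gives the bound on $\|X\|$.

A row $\xi_1$ is isotropic and sub-Gaussian, and it satisfies $\operatorname{Var}(\xi_1^TH\xi_1)\le C\|H\|_{HS}^2$ for every matrix $H$. For (II), these facts follow from the representation $\xi_1=\sqrt N\,|S^To|\,o'$, with $o,o'$ independent uniform unit vectors. Here $|S^To|^2$ is bounded, has mean 1, and fluctuates by $O(N^{-1/2})$ in every fixed $L^p$.

**Centred networks, and block (a) with ensemble (I).** Let $d=\phi'(h_1)$. In the centred case put $v=0$, and otherwise put $v=\mathbb E_l\,d\xi_1$, so that $|v|\le C$. Then $\mathbb E_lX=\sigma\mathbf 1v^T/\sqrt{NL}$ has rank at most one and norm $O(L^{-1/2})$. When nonzero, it contributes $O(1/(N\sqrt L))$ to $\operatorname{tr}BX$ and $O(1/(NL))$ to the quadratic traces.

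The covariance of the entries of $X$ has the form (10), with $\Sigma=\sigma^2(\mathbb E_l\,d^2\xi_1\xi_1^T-vv^T)$. For $\|H\|_{HS}=1$,

$$\big|\operatorname{Tr}H\big(\mathbb E_l\,d^2\xi_1\xi_1^T-\mathbb E_l\,d^2\,I\big)\big|=|\operatorname{Cov}(d^2,\xi_1^TH\xi_1)|\le C.$$

Hence $\|\Sigma-\gamma_lI\|_{HS}\le C$, and $|\operatorname{tr}B\Sigma-\gamma_l\operatorname{tr}B|\le CN^{-1/2}$. Applying (13) to $X-\mathbb E_lX$ proves the second line of the lemma.

For unit vectors $u,u'$ we have $\|u^T(X-\mathbb E_lX)u'\|_p\le Cp/\sqrt{NL}$:

- in case (a), this is a sum of independent centred sub-Gaussian terms;
- in case (b), use Khintchine's inequality for the signs, followed by Minkowski's inequality;
- in case (c), condition on $w=DWu'$, and use that $u^TVw$ has sub-Gaussian norm at most $C|w|/\sqrt N$.

The normalized trace $\operatorname{tr}B(X-\mathbb E_lX)$ is an average of $N$ such forms, which proves the remaining bound.

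**Block (a) with ensemble (II).** We use invariance as in [8]. Let $u$ be a unit vector parallel to $x^{l-1}$, and let $R=I-uu^T$. The matrix $DWuu^T$ has rank at most one and norm $O(L^{-1/2})$, so its contributions are within the stated bounds. It remains to treat $DWR$.

Condition on $\xi u$ and $b$, which fixes $D$. The conditional law of $\xi$ is invariant under orthogonal maps fixing $u$ on the right, and under those fixing $\xi u$ on the left. Therefore $\xi R$ has mean zero, and

$$\mathbb E\,(\xi R)_{ij}(\xi R)_{km}=\Gamma_{ik}R_{jm},$$

where $\Gamma$ is a scalar matrix plus a matrix of rank at most one. From $(N-1)\Gamma=\mathbb E\,\xi R\xi^T$ we get $\|\Gamma\|\le C$ and $\operatorname{tr}\Gamma=1+O(1/N)$. So $\Gamma-I$ has bounded trace norm.

For $DWR$, the conditional means of $\operatorname{tr}XBXB'$ and $\operatorname{tr}XBX^TB'$ are thus

$$O\Big(\frac1{NL}\Big)\qquad\text{and}\qquad\frac{\sigma^2}L\operatorname{tr}B\,\operatorname{tr}(D^2B')+O\Big(\frac1{NL}\Big).$$

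The rows are exchangeable, so $\sigma^2\mathbb E_lD^2=\gamma_lI$. Finally, by right invariance, a unit bilinear form in $DWR$ is distributed as a coordinate of a uniform unit vector in $u^\perp$, times an independent factor $O(L^{-1/2})$. This gives the $L^p$ bound as before. ∎

## Appendix B. Detailed derivation of the signal estimates

We prove Lemma 5. The bound on $u^TXv$ was obtained above. We have $\Delta=\sigma V\phi(\xi y+b)/\sqrt{NL}$, and $\phi$ grows at most linearly. The same arguments therefore give, conditionally on the past and for $2\le p\le N$,

$$\big\|\,|\Delta|\,\big\|_{2p}\le\frac{C(1+|y|)}{\sqrt L},\qquad \|u\cdot\Delta\|_p\le\frac{Cp(1+|y|)}{\sqrt{NL}}.$$

Let $p=k\log N$ and $R_l=\|1+\max_{j\le l}|y_j|^2\|_p$. Since $|y_l|^2-|y_{l-1}|^2=2y\cdot\Delta+|\Delta|^2$, Burkholder's inequality gives

$$R_l^2\le C+\frac{C(1+p^4/N)}L\sum_{j<l}R_j^2.$$

By Gronwall's inequality, for every $L\ge1$,

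$$\big\|\max_l|y_l|^2\big\|_{k\log N}\le C_k. \tag{21}$$

This proves the bounds on $\Delta$. Each coordinate of $y_l$ is a martingale. By (5) and Burkholder's inequality it is $\prec\delta$. Taking a maximum over $N$ coordinates costs a factor $N^{1/p}\le e$, so $\max_i|(y_l)_i|\prec\delta$.

Next let $\Psi(s)$ be the average over $b_1$ of one of the functions $\phi^2,\phi\phi',\phi'^2$ at $s+b_1$. Since $\sigma_b>0$, the function $\Psi$ is smooth, and each of its derivatives is $O(1+s^2)$. For a unit vector $u$ and $j\in\{0,1,2\}$, we compare

$$\mathbb E_l\,\Psi(\xi_1\cdot y)(\xi_1\cdot u)^j$$

with the same expression for a standard Gaussian vector $\boldsymbol\zeta$.

For ensemble (I), replace the entries one at a time, by Lindeberg's method. Because $j\le2$, every third derivative in entry $i$ carries a factor $y_i$. The total error is at most

$$C(1+|y|)^A\sum_i\big(|y_i|^3+y_i^2|u_i|+|y_i|u_i^2\big)\le C(1+|y|)^A\max_i|y_i|.$$

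For ensemble (II), the representation in Appendix A gives a coupling $\xi_1=\kappa\boldsymbol\zeta$, with $\kappa-1=O(N^{-1/2})$ in every fixed $L^p$. By the mean value theorem, the error is at most $C(1+|y|)^AN^{-1/2}$. In both cases the bound is $\prec\delta$ and does not depend on $u$.

Gaussian integration by parts gives

$$\mathbb E\,\Psi\boldsymbol\zeta=(\mathbb E\Psi')\,y,\qquad \mathbb E\,\Psi\boldsymbol\zeta\boldsymbol\zeta^T=(\mathbb E\Psi)I+(\mathbb E\Psi'')\,yy^T,$$

with $\Psi$ and its derivatives evaluated at $\boldsymbol\zeta\cdot y$. The heat equation gives $\mathbb E\Psi''=2\partial_q\mathbb E\Psi$ at $q=\sigma_b^2+|y|^2$. Since $\phi\phi'=(\phi^2)'/2$ almost everywhere, we obtain the four approximations in the lemma, with coefficients evaluated at this $q$.

Differentiating the Gaussian density shows that $\alpha,\alpha',\gamma,\gamma'$ are Lipschitz on $[\sigma_b^2,\infty)$. As $\mathbb E_l|\Delta|^2=a_l/L$, Burkholder's inequality now yields

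$$\max_l\Big||y_l|^2-s_0-\frac1L\sum_{j<l}\alpha(\sigma_b^2+|y_j|^2)\Big|\prec\delta.$$

Gronwall's inequality proves the first assertion of the lemma. It also allows us to evaluate the coefficients at $q(l/L)$. ∎

## Appendix C. Results for various activation functions

We prove the three parts of Corollary 3.

**1. Non-increasing $\gamma$.** For $\tau>0$, the solution of (14) stays nonnegative and its quadratic term is nonpositive. For $\tau<-1$, it stays nonpositive and its quadratic term is nonnegative. In neither case can it explode, so $Q_1(\tau)\ne0$.

The hypothesis holds whenever $\phi'(h)^2+\phi'(-h)^2$ is non-increasing for $h>0$. In blocks (b) and (c), this includes all the activations examined in [1]: linear, ReLU, leaky ReLU, hard tanh, tanh, sigmoid and SELU.

**2. Small weights.** Write $\gamma=\sigma^2\bar\gamma$, $q_0=q(0)$ and $\tau=\omega/\sigma$. As $\sigma\to0$, system (6) gives, locally uniformly in $\omega\in\mathbb C$,

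$$\sigma P_t\to\omega s_0,\qquad Q_1\to1-2s_0\bar\gamma'(q_0)\,\omega^2.$$

Also $\sigma\tau_*\to(2\bar\gamma(q_0))^{-1/2}$. If $\vartheta<1$, the limit has no zero in the closed real interval $|\omega|\le(2\bar\gamma(q_0))^{-1/2}$. If $\vartheta>1$, it has two simple zeros of opposite signs in the interior. Hurwitz's theorem and the symmetry of $Q_1$ under conjugation give the claim.

For example, take $\phi(h)=\max(h-\theta,0)$ with $\theta>0$, which is ReLU with a negative mean bias. The Gaussian tail bound gives $\gamma'(q)/\gamma(q)>\theta^2/(2q^2)$. For small $\sigma$, two outliers therefore appear if $s_0\theta^2\ge2q_0^2$.

**3. A large outlier above a narrow bulk.** Let $\sigma=\sigma_b=1$ and $s_0=0$. Fix $0<\tau_0<\min(R^{-2},\tau_*(c_0))$. Suppose that $c<c_0$, that $\alpha',\gamma'>0$ on $[1,q(1)]$, and that

$$\tau_0\,e^{-c}\,\frac{\alpha(1)}{\alpha(q(1))}\,\big[\gamma(q(1))-\gamma(q(1/2))\big]>1. \tag{22}$$

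At $\tau=\tau_0$, the function $\tilde\rho=e^{c(t)}\rho$ satisfies $\dot{\tilde\rho}\ge2e^{-c}\gamma'\tilde\rho^2+\tau_0\alpha(1)$. If it existed on $[0,1]$, we would have $\tilde\rho(1/2)\ge\tau_0\alpha(1)/2$ and

$$\frac1{\tilde\rho(1/2)}\ge2e^{-c}\int_{1/2}^1\gamma'(q(t))\,dt\ge2e^{-c}\,\frac{\gamma(q(1))-\gamma(q(1/2))}{\alpha(q(1))}.$$

This contradicts (22). So $Q_t(\tau_0)=0$ for some $t\le1$.

Let $\tau_1\in(0,\tau_0]$ be the least positive $\tau$ for which $Q_t(\tau)$ vanishes at some $t\in[0,1]$. Then $Q_t(\tau_1)\ge0$ on $[0,1]$. At a zero we have $\dot Q=-2(1+\tau_1)\gamma'P\ne0$, so the zero must be at $t=1$. Theorem 2 gives an outlier at $Z_c(\tau_1)>1/\tau_1>R^2$.

It remains to construct $\phi$. Choose $0<\epsilon^2<c_0$ and $B>e^{2\epsilon^2}/\tau_0$, and consider the odd Lipschitz functions

$$\phi_k(h)=\epsilon h+\kappa\operatorname{sgn}(h)\,\mathbf 1\{|h|>\theta\}\operatorname{dist}\big(|h|-\theta,\ k^{-1}\mathbb Z\big).$$

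As $k\to\infty$, we have $\phi_k\to\epsilon h$ uniformly, and $\phi_k'^2\to\epsilon^2+\kappa^2\mathbf 1\{|h|>\theta\}$ in the weak-$*$ sense. Hence, in $C^1$ on compact intervals of $q>0$,

$$\alpha(q)\to\epsilon^2q,\qquad \gamma(q)\to\epsilon^2+\kappa^2\,\mathbb P(\sqrt q\,|\zeta|>\theta).$$

Both limits have positive derivatives, and the limiting trajectory is $q(t)=e^{\epsilon^2t}$.

Choose $\kappa=\kappa(\theta)$ so that $\kappa^2\,\mathbb P(e^{\epsilon^2/2}|\zeta|>\theta)=B$. For each $q<e^{\epsilon^2}$, the corresponding tail term is at most $B$ and tends to 0 as $\theta\to\infty$. Thus $c\to\epsilon^2<c_0$, and the left side of (22) tends to $\tau_0e^{-2\epsilon^2}B>1$. Taking first $\theta$ and then $k$ large gives the required activation. ∎
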